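# The extension complexity of the master equality polyhedron

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $m$-row master equality polyhedron (MEP) is the integer hull of $m$ equations in nonnegative variables whose columns are all the integer vectors with entries in $[-n,n]$. Its right-hand side is one of the nonzero, nonnegative columns. Dash, Fukasawa and Günlük introduced *polaroids* to separate over this set by linear programming.

We show that the smallest linear description of the MEP, with auxiliary variables allowed, has $(n^2\sqrt m)^{(1+o(1))m}$ inequalities as $m+n\to\infty$. The same holds for the smallest polaroid. Consequently, polaroids of size polynomial in the number of columns exist exactly when $\log m=O(\log 2n)$. We also show that, as $m\to\infty$, a semidefinite relaxation that approximates all nonnegative objectives within a fixed factor has size at least $(n\sqrt m)^{(1-o(1))m}$. This matches the upper bound when $n=m^{o(1)}$. The lower bounds use no complexity assumption.

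## 1 Introduction

Gomory [12] showed that the nontrivial facets of a master group polyhedron are the vertices of a polytope with only quadratically many constraints. Dash, Fukasawa and Günlük [9] obtained an analogue for one equation over the integers, and in [10] they took up systems of $m$ equations. Let $I=\{-n,\dots,n\}^m$, and let $r\in I$ be nonzero and nonnegative. The MEP is

$$K=K^m(n,r)=\operatorname{conv}\Big\{x\in\mathbb Z^I:\ \sum_{i\in I} i\,x_i=r,\ x\ge0\Big\}.$$

Call $\pi\in\mathbb R^I$ *normalized* if $\pi_r=1$ and $\pi_{-ne_k}=0$ for $k=1,\dots,m$. Every facet of $K$ that is not a nonnegativity constraint can be written as $\pi x\ge1$ with $\pi$ normalized [10]. A *polaroid* is a polyhedron of normalized vectors that contains all these facets and whose points all give valid inequalities $\pi x\ge1$.

**Theorem 1.1** [10] *The separation problem for $K$ can be solved by linear programming over any polaroid. Two-term subadditivity conditions yield a polaroid for $m=2$, and four-term conditions yield one for $m=3$. For $m\ge3$, conditions with at least $3\cdot2^{m-3}+1$ terms are needed for some $n$ and $r$.*

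Buchin, Matoušek, Moser and Pálvölgyi [8] later proved that $4(2m)^m$ terms always suffice and that $m^{\Omega(m)}$ terms can be necessary. These lower bounds concern one family of inequalities. They leave open whether a different linear program, perhaps with additional variables, could be as compact as Gomory's.

In this paper we settle this question. For a polyhedron $P$, the *extension complexity* $\operatorname{xc}(P)$ is the least number of inequalities in a linear system whose solution set projects onto $P$. Equations are not counted.

**Theorem 1.2** *For every $\varepsilon>0$, if $m+n$ is sufficiently large, then for every $r$ as above*

$$(n^2\sqrt m)^{(1-\varepsilon)m}\ \le\ \operatorname{xc}\big(K^m(n,r)\big)\ \le\ (n^2\sqrt m)^{(1+\varepsilon)m}.$$

*The same bounds hold for the least extension complexity of a polaroid for $K^m(n,r)$.*

As $|I|=(2n+1)^m$, polaroids of size polynomial in $|I|$ exist precisely when $\log m=O(\log 2n)$. For fixed $n$ the optimal size is $|I|^{\Theta(\log\log|I|)}$. For $m=2$, the $O(n^4)$ inequalities of [10] are optimal up to a factor $n^{o(1)}$. For $m=3$, the optimal size is $n^{6+o(1)}$, against $O(n^{12})$ in [10].

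Our second result shows that the factor $m^{m/2}$ remains if we allow semidefinite constraints and give up exactness. A *semidefinite relaxation of size $\sigma$* is a set $K'\supseteq K$ that is a projection of the solution set of a $\sigma\times\sigma$ linear matrix inequality. It is *$\alpha$-approximate* if $\inf_{K'}cx\ge\alpha^{-1}\min_K cx$ for all $c\ge0$. Linear relaxations are the diagonal case.

**Theorem 1.3** *For every $\varepsilon>0$ and $\alpha\ge1$, if $m$ is sufficiently large, then for all $n$ and $r$ every $\alpha$-approximate semidefinite relaxation of $K^m(n,r)$ has size at least $(n\sqrt m)^{(1-\varepsilon)m}$.*

The closest earlier results concern algorithms for integer programs with $m$ rows and entries bounded by $n$. Eisenbrand and Weismantel [11] used the Steinitz lemma to reduce such programs to shortest paths, and our upper bound is their construction with a Euclidean ball in place of a box. Jansen and Rohwedder [17] solve them in time essentially $O(n\sqrt m)^{2m}$, and show that the exponent of $n$ is optimal under the min-plus convolution hypothesis. Knop, Pilipczuk and Wrochna [18] exclude time $2^{o(m\log m)}$ under the exponential time hypothesis.

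For formulations, exponential lower bounds have recently been obtained by Kothari and Lin [19] and by Pelleriti and Pokutta [26], following Lee, Raghavendra and Steurer [22]. One can expect [18] and [26] together to give a bound $2^{\Omega(m\log m)}$ for the MEP, with an unspecified constant. To reach the correct exponent, every step of the argument must avoid losing a constant factor in it.

The paper has the following structure. Section 2 collects facts on formulations and identifies the faces of $K$ that we use. Section 3 gives the upper bound. Section 4 proves the lower bound in Theorem 1.2, and Section 5 proves Theorem 1.3.

## 2 Preliminaries

We write $[t]=\{1,\dots,t\}$, and $f_s$ for the unit vector indexed by $s$. After permuting rows, we assume $r_1>0$. The letter $C$ denotes absolute constants, which may change from line to line.

### 2.1 Formulations and polaroids

**Lemma 2.1** *Every polaroid $T$ satisfies $\operatorname{xc}(K)\le \operatorname{xc}(T)+|I|+1$.*

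**Proof.** A point $x\ge0$ with $\sum_i ix_i=r$ lies in $K$ if and only if $\pi x\ge1$ for all $\pi\in T$. As in Martin [24], we dualize the linear program $\min\{\pi x:\pi\in T\}$, written over a smallest formulation of $T$. The condition becomes a linear system in $x$ and the multipliers. It has $\operatorname{xc}(T)$ sign constraints and one further inequality. ∎

We use two standard facts. Let $\Omega$ be a finite set of points in a convex set $P$.

**(F1)** [29] If $P$ is a polyhedron, there are $\operatorname{xc}(P)+1$ subsets of $\Omega$ such that, for every valid inequality, the points of $\Omega$ with positive slack form a union of some of these subsets. Indeed, lift each point, and take $\Omega$ itself together with the set of points with positive slack in each inequality of the formulation. The claim then follows from Farkas' lemma.

**(F2)** [14, 6] If $P$ is a projection of the solution set of a $\sigma\times\sigma$ linear matrix inequality, then the slack of $x\in\Omega$ in a valid inequality $f$ can be written as $\operatorname{tr}(A_xB_f)$, with positive semidefinite (psd) matrices of order $\sigma+1$.

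### 2.2 Zero-sum faces of $K^m(n,r)$

For $t\ge2$, $\nu\ge1$ and sets $S_1,\dots,S_t\subseteq\{-\nu,\dots,\nu\}^M$, let

$$Z(S_1,\dots,S_t)=\operatorname{conv}\Big\{(f_{s_1},\dots,f_{s_t}):\ s_j\in S_j,\ \sum_j s_j=0\Big\}.$$

**Lemma 2.2** *The polytope $Z(S_1,\dots,S_t)$ is affinely isomorphic to a face of $K^m(n,r)$ in each of the following cases.*

*(a) $\nu\le n$ and $t+M+1\le m$. In this case the face is obtained by setting variables to zero.*

*(b) $t+M=mw$ for an integer $w$, and $Q(t\nu+2)^w\le n$, where $Q$ is the least positive integer not dividing $r_1$.*

**Proof.** We define a homomorphism $\psi:\mathbb Z^t\times\mathbb Z^M\to\mathbb Z^m$. In case (a), it copies its argument to rows $2,\dots,t+M+1$. In case (b), it reads each of $m$ consecutive groups of $w$ coordinates as digits in base $t\nu+2$, lowest digit first, and multiplies the result by $Q$. In both cases $r$ is not in the image of $\psi$, and $\psi(v)\neq0$ whenever $0<\|v\|_\infty\le t\nu+1$.

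With $e_{t+1}=0$, the vectors

$$i_0=r-\psi(e_1,0),\qquad i_{j,s}=\psi(e_j-e_{j+1},s)\quad(j\in[t],\ s\in S_j)$$

are distinct elements of $I$. Set all other variables to zero. Since $r$ is not in the image of $\psi$, the inequality $x_{i_0}\ge1$ is now valid, and we pass to the face where it is tight.

An integer point of this face selects columns $i_{j,s}$ with sum $\psi(e_1,0)$. If it selects at most $t$ of them, the corresponding equation already holds in $\mathbb Z^t\times\mathbb Z^M$. It then selects exactly one column for each $j$, and the vectors $s$ sum to zero. Thus $\sum x_{i_{j,s}}\ge t$ is valid and defines the required face.

In case (a), the first row forces $x_{i_0}=1$ and $\psi$ is injective, so both inequalities are automatically tight. ∎

## 3 A polaroid from the Steinitz lemma

We need two results on a zero-sum sequence of $\ell$ vectors in the unit ball of a norm on $\mathbb R^m$. It can be reordered so that all partial sums have norm at most $m$ [16]. For the Euclidean norm, it can be reordered so that they have norm at most $C(\sqrt m+\sqrt{\ln\ell})$. The latter is Banaszczyk's theorem [3], combined with Chobanyan's passage from signs to orderings (see [4]).

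**Theorem 3.1** *Both $K$ and some polaroid for $K$ have extension complexity at most $\big(Cn^2\sqrt{m\ln(2mn)}\big)^m$.*

**Proof.** View an integer point of $K$ as a multiset of columns. Append $-r$ and split the result into minimal zero-sum multisets. By [16], each has at most $(2mn+1)^m$ elements, since in any ordering its nonempty partial sums are distinct.

Order each of these multisets by [3], concatenate them, and rotate cyclically so that $-r$ comes last. All partial sums now lie in the set $V$ of integer points of Euclidean norm at most $\rho=Cnm\sqrt{\ln(2mn)}$. A volume comparison, as in [21], gives

$$|V|\le\big(\sqrt{2\pi e/m}\,(\rho+\sqrt m/2)\big)^m\le\big(Cn\sqrt{m\ln(2mn)}\big)^m.$$

Form the digraph on $V$ with an arc $(v,v+i)$, labelled $i$, whenever $i\in I$ and $v,v+i\in V$. The integer points of $K$ are exactly the label counts of walks from $0$ to $r$. By flow decomposition, $K$ is therefore a projection of the polyhedron of unit flows from $0$ to $r$.

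Likewise, a normalized $\pi$ gives a valid inequality $\pi x\ge1$ if and only if there are potentials with $u_0=0$, $u_r=1$ and $u_{v+i}-u_v\le\pi_i$ on all arcs. The set of all such $\pi$ is a polaroid. Both systems have at most $|V||I|$ inequalities. ∎

This proves the upper bounds in Theorem 1.2. The recent Euclidean Steinitz bound $C\sqrt m$ of [25] would remove the logarithm, but we do not rely on it.

## 4 Lower bounds on the size of a linear description

In this section $M$ is large and $t$ is an odd integer with $t=(1+o(1))M/\ln^4M$. All estimates are uniform in $n\ge1$. Let $Z$ be the polytope $Z(S,\dots,S)$ with $t$ copies of $S=\{-n,\dots,n\}^M$. We identify its vertices with the set $\Omega$ of $t\times M$ matrices whose rows lie in $S$ and sum to zero.

**Theorem 4.1** *As $M\to\infty$, we have $\operatorname{xc}(Z)\ge(n^2\sqrt M)^{(1-o(1))M}$.*

The idea is that a set in (F1) must, in effect, fix two independent linear combinations of the rows in addition to their sum. One of them involves a constant fraction of the rows and costs a factor $(n\sqrt t)^M$. The other costs a factor $n^M$.

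Choose a prime $p$ with $tn<p\le2tn$, and let $\mathbb F=\mathbb F_p$. We read the matrices in $\Omega$ modulo $p$. Set

$$\kappa=\big\lceil\sqrt{M/t}\,\big\rceil,\qquad d=3t\kappa,\qquad \Lambda=p^{8d}.$$

### 4.1 Fixing linear combinations of the rows

Throughout, $U$ is a subspace of $\mathbb F^t$ containing the all-ones vector $\mathbf 1$. A set $X\subseteq\Omega$ *fixes* $U$ if $u^Tx$ is constant on $X$ for each $u\in U$. Two indices $j,j'$ are in the same *class* of $U$ if $u_j=u_{j'}$ for all $u\in U$. We call $U$ *light* if $\dim U\le2$ or some class has more than $t/2$ elements, and *heavy* otherwise.

Let $\mu$ be the probability measure on $t\times M$ matrices whose entries are independent copies of $\xi-\xi'$, where $\xi,\xi'$ are independent and uniform on $\{0,\dots,n\}$. The characteristic function $D(\theta)$, $\theta\in\mathbb F$, of one entry takes values in $[0,1]$. For $1\le g\le t$, let $a_g$ be the probability that $g$ entries sum to zero. As $p>tn$, we have

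$$a_g=\mathbb E_{\theta\in\mathbb F}\,D(\theta)^g=\int_0^1\Big(\frac{\sin\pi(n+1)y}{(n+1)\sin\pi y}\Big)^{2g}dy=\Theta\Big(\frac1{n\sqrt g}\Big),$$

by the standard estimate for the Fejér kernel. Note that $a_1=1/(n+1)$, $a_g\ge1/p$ and $\mu(\Omega)=a_t^M$. Put $g=\lceil t/8\rceil$ and $\beta=(a_1a_g^2)^M$.

**Lemma 4.2** *If $X$ fixes $U$, then $\mu(X)\le a_1^{M\dim U}$. If moreover $U$ is heavy, then $\mu(X)\le\beta$.*

**Proof.** Applying Fourier inversion to each of the $M$ columns gives

$$\mu(X)\le\Big(\mathbb E_{u\in U}\prod_jD(u_j)\Big)^M.$$

Some $\dim U$ coordinates of a uniform $u\in U$ are independent and uniform. This gives the first bound.

Let $U$ be heavy, and pick three indices whose coordinates are linearly independent on $U$. Among the other indices, take a maximal family of disjoint pairs $\{j,j'\}$ with $j,j'$ in different classes. The unpaired ones lie in a single class, so there are at least $(t-5)/4\ge g$ pairs. Keep $g$ of them.

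The two coordinates of a pair are linearly independent, because they differ on $U$ and agree at $\mathbf 1$. Hence one of the three chosen indices, say $j''$, makes $(u_j,u_{j'},u_{j''})$ uniform on $\mathbb F^3$. By the arithmetic-geometric mean inequality,

$$\prod_jD(u_j)\le\frac1g\sum_{\text{pairs}}D(u_j)^gD(u_{j'})^gD(u_{j''}).$$

The right side has expectation $a_1a_g^2$. ∎

### 4.2 A family of valid inequalities

Let $H=\mathbb F^d$. We view $z\in H^t$ as a matrix with rows $z_1,\dots,z_t$.

**Lemma 4.3** *There is a function $\Phi(z)=1+\sum_j\varphi_j(z_j)$ on $H^t$ with the following properties.*

*1. $\Phi(0)=1$, and $\Phi(z)\ge0$ whenever $\sum_jz_j=0$.*

*2. For every light $U$ and every subspace $H'\subseteq H$ of codimension less than $\kappa$, there is $z\in(H')^t$ with $\Phi(z)=0$ and $u^Tz=0$ for all $u\in U$.*

**Proof.** A *label* $\lambda$ consists of

- a length $\ell\in(t/2,t]$ and a position in $\mathbb Z/\ell\mathbb Z$;
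- two distinct indices in $[t]$, its *tail* and *head*;
- a vector $w^\lambda\in\mathbb F^t$ with coordinate sum zero, whose support has at most three elements and contains the tail and the head.

There are at most $t^5p^3\le p^\kappa$ labels, so we may identify them with distinct elements of the field $\mathbb E=\mathbb F_{p^\kappa}$. Identify $H$ with $\mathbb E^{3t}$ and put $H_\lambda=\mathbb E\cdot(1,\lambda,\dots,\lambda^{3t-1})$. These subspaces have dimension $\kappa$ over $\mathbb F$, and any $3t$ of them are independent by Vandermonde. Let $A_\lambda$ contain one nonzero vector from each one-dimensional $\mathbb F$-subspace of $H_\lambda$.

A *representation* of $h\in H$ at $j$ is an expression $h=\sum_{\lambda\in\Gamma}w^\lambda_jh_\lambda$, where $|\Gamma|\le3$, $w_j^\lambda\ne0$ and $h_\lambda\in A_\lambda$. It must be of one of two kinds.

- The index $j$ is neither the tail nor the head of a label in $\Gamma$. The cost is $0$.
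- The index $j$ is the head of exactly one label in $\Gamma$ and the tail of exactly one. These labels have the same length $\ell$, and the position of the second is that of the first plus one. The cost is $-1/\ell$.

Let $\varphi_j(h)$ be the least cost of a representation, or $2$ if there is none. Only the empty expression represents $0$, so $\Phi(0)=1$.

Suppose $\sum_j z_j=0$. All costs exceed $-2/t$, so $\Phi(z)>0$ if some $z_j$ has no representation. Otherwise choose cheapest representations. They use at most $3t$ labels, so the terms of each label sum to zero separately.

A label cannot be used at only one index. If it is used at exactly two indices $j,j'$, the two vectors from $A_\lambda$ are proportional and hence equal. Then $w^\lambda_j+w^\lambda_{j'}=0$, so the support is $\{j,j'\}$. In every case a used label is used on its whole support, and in particular at its tail and head.

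The used labels, read as arcs from tail to head, therefore form disjoint directed cycles. The number of arcs in each cycle is a multiple of its length parameter $\ell>t/2$. So there is at most one cycle, and it has exactly $\ell$ arcs. Thus $\Phi(z)\in\{0,1\}$.

For the second property we construct a cycle of labels with all $w^\lambda$ orthogonal to $U$.

**Case 1:** Some class has $\ell>t/2$ elements. Take a cycle through this class, and give the arc $(j,j')$ the vector $e_j-e_{j'}$.

**Case 2:** There is no such class. Then $U=\langle\mathbf 1,u\rangle$, and as $t$ is odd there are at least three classes. Take a cycle through all $t$ indices, one class after another. Inside a class use $e_j-e_{j'}$. For an arc $(j,j')$ between consecutive classes, let $j''$ be the first index of the class after that of $j'$, and use

$$(u_{j'}-u_{j''})e_j+(u_{j''}-u_j)e_{j'}+(u_j-u_{j'})e_{j''}.$$

In both cases each index lies in at most three supports. Since $\dim H_\lambda=\kappa$, we can choose $h_\lambda\in A_\lambda\cap H'$. Then $z_j=\sum_\lambda w_j^\lambda h_\lambda$ has the required properties. ∎

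For any $L\in\mathbb F^{M\times d}$ and $x\in\Omega$, the map $x'\mapsto\Phi((x'-x)L)$ is a sum of functions of single rows of $x'$. It is therefore the slack of a valid inequality for $Z$.

### 4.3 Decomposing a set of solutions

We next adapt the decomposition into blockwise dense sets of [13, 20], with subspaces in place of sets of coordinates. A pair $(X,U)$, where $X\neq\emptyset$ fixes $U$, is *spread* if every $X'\subseteq X$ that fixes a subspace $U'\supseteq U$ satisfies $|X'|\le\Lambda^{\dim U-\dim U'}|X|$. Let $\omega=1+\ln|\Omega|$.

**Lemma 4.4** *A set $X$ that fixes $U$ can be partitioned into spread pairs $(X',U')$ with $U'\supseteq U$, so that for each $\rho$ at most $\omega\Lambda^\rho$ of them have $\dim U'=\dim U+\rho$.*

**Proof.** Repeatedly remove from what remains of $X$ a set $X'$ that fixes some $U'\supseteq U$, choosing the pair to maximize $|X'|\Lambda^{\dim U'}$. This pair is spread. If $\dim U'=\dim U+\rho$, it contains at least a fraction $\Lambda^{-\rho}$ of the remaining points. That can happen at most $1+\Lambda^\rho\ln|\Omega|$ times. ∎

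Fix $R\subseteq\Omega$ and $L\in\mathbb F^{M\times d}$. We grow a tree whose nodes are triples $(X,U,B)$. Here $X\subseteq R$ fixes $U$, the subspace $B\subseteq\mathbb F^d$ has dimension less than $\kappa$, and $xLb$ is constant on $X$ for each $b\in B$. The root is $(R,\langle\mathbf 1\rangle,0)$.

To process a node, apply Lemma 4.4, by a rule depending only on $(X,U)$. For each resulting pair $(X',U')$, the set $X'L$ lies in a coset of

$$W(U',B)=\{z\in H^t:\ u^Tz=0\ \ \forall u\in U',\quad zb=0\ \ \forall b\in B\}.$$

If it is the entire coset, we call $(X',U',B)$ a *full leaf*.

Suppose it is not. Each nonzero linear functional on $W(U',B)$ has the form $\sum_{k=1}^\rho u_k^Tzb_k$, with the $u_k$ independent modulo $U'$ and the $b_k$ independent modulo $B$. There are at most $p^{\rho(t+d)}$ such tuples $(u_k,b_k)_{k\le\rho}$ of length $\rho$. Fourier inversion at a missing point of the coset shows that the nontrivial Fourier coefficients of $xL$, $x\in X'$, have absolute values summing to at least one. Hence some tuple satisfies

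$$\Big|\mathbb E_{x\in X'}\exp\Big(\frac{2\pi\sqrt{-1}}{p}\sum_ku_k^TxLb_k\Big)\Big|\ge(2p^{t+d})^{-\rho}.\tag{1}$$

We call such a tuple a *witness*. Choose one, and let $B'=B+\langle b_1,\dots,b_\rho\rangle$. If $\dim B'\ge\kappa$, then $X'$ is a *failed leaf*. Otherwise split $X'$ according to the values $xLb_1,\dots,xLb_\rho$. Each of the at most $p^{t\rho}$ parts, together with $U'$ and $B'$, is a new node.

The leaves partition $R$.

**Lemma 4.5** *(i) For fixed $x\in R$ and uniformly random $L$, the probability that $x$ lies in a failed leaf is at most $2p^{-12M}$.*

*(ii) For every $L$ and $k$, at most $\Lambda^k$ full leaves $(X,U,B)$ have $\dim U=k$.*

**Proof.** (i) Fix a sequence of tuples, and follow the path of $x$ using them as the chosen witnesses. At each step the current pair $(X',U')$, and the outcomes of all earlier tests (1), are determined by the restriction of $L$ to the current $B$.

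Given this restriction, $Lb_1,\dots,Lb_\rho$ are independent and uniform. The mean square of the left side of (1) is then the probability that two random points of $X'$ agree on $u_1,\dots,u_\rho$. This is at most $\Lambda^{-\rho}$, because the pair is spread. By Markov's inequality, the tuple is a witness with conditional probability at most $(4p^{2(t+d)}/\Lambda)^\rho$.

There are at most $2^\rho p^{\rho(t+d)}$ sequences of tuples of total length $\rho$, and failure requires $\rho\ge\kappa$. The probability of failure is thus at most

$$\sum_{\rho\ge\kappa}\big(8p^{3(t+d)}/\Lambda\big)^\rho\le\sum_{\rho\ge\kappa}p^{-4d\rho}\le2p^{-12t\kappa^2}\le2p^{-12M}.$$

(ii) A path to a leaf applies Lemma 4.4 at most $\kappa$ times. There are at most $\kappa(t\kappa)^\kappa$ possible sequences of dimensions of $U$ and $B$ along it. Each sequence that ends with $\dim U=k$ accounts for at most $\omega^\kappa\Lambda^{k-1}p^{t\kappa}$ leaves. As $\omega\le1+tM\ln p$, we have $\kappa(t\kappa\omega)^\kappa p^{t\kappa}\le p^{3t\kappa}\le\Lambda$ for large $M$. ∎

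### 4.4 Completing the argument

**Proof of Theorem 4.1.** Define $\eta$ by $\Lambda=a_1^{-\eta M}$. Then

$$\eta=\frac{8d\ln p}{M\ln(n+1)}=O\Big(\frac1{\ln M}\Big).$$

By Lemmas 4.2 and 4.5(ii), for every $R$ and $L$ the full leaves with heavy $U$ have total measure at most

$$\sum_{k=1}^t\Lambda^k\min\{a_1^{Mk},\beta\}\le\sum_{k=1}^t\Lambda^ka_1^{\eta Mk}\beta^{1-\eta}=t\beta^{1-\eta}.$$

Take the $\operatorname{xc}(Z)+1$ sets given by (F1), and fix $L$ and $x\in\Omega$. Since $\Phi(0)=1$, one of these sets, say $R$, contains $x$ and satisfies $\Phi((x'-x)L)>0$ for all $x'\in R$.

Suppose that in the tree of $(R,L)$ the point $x$ lies in a full leaf $(X,U,B)$ with $U$ light. Lemma 4.3, with $H'=B^\perp$, gives $z\in W(U,B)$ with $\Phi(z)=0$. As the leaf is full, some $x'\in X$ has $(x'-x)L=z$, a contradiction.

Thus for every $L$, the failed leaves and the heavy full leaves of these $\operatorname{xc}(Z)+1$ trees cover $\Omega$. Averaging over $L$ and using $\beta\ge p^{-3M}$, we get

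$$a_t^M\le(\operatorname{xc}(Z)+1)\big(2p^{-12M}+t\beta^{1-\eta}\big)\le(\operatorname{xc}(Z)+1)(t+2)\,\beta\,p^{3\eta M}.$$

Now $a_t/(a_1a_g^2)\ge n^2\sqrt t/C$, $p^{3\eta}=(2tn)^{o(1)}$ and $t=M^{1-o(1)}$. The theorem follows. ∎

**Proof of Theorem 1.2.** Only the lower bounds remain. If $m\ge m_0(\varepsilon)$, take an odd $t$ nearest to $m/\ln^4m$, put $M=m-t-1$, and apply Lemma 2.2(a) and Theorem 4.1. This covers all $n$.

If $m<m_0$, then $n$ is large. Fix a large $w=w(\varepsilon)$, take an odd $t$ nearest to $mw/\ln^4(mw)$, and put $M=mw-t$. The least nondivisor $Q$ of $r_1$ is $O(\log n)$, so Lemma 2.2(b) applies with $\nu=n^{1/w-o(1)}$ as $n\to\infty$. Theorem 4.1, with $\nu$ in place of $n$, gives

$$\operatorname{xc}(K)\ge\nu^{2mw(1-\varepsilon/2)}\ge(n^2\sqrt m)^{(1-\varepsilon)m}.$$

Finally, $|I|\le(n^2\sqrt m)^{(1/2+o(1))m}$ as $m+n\to\infty$. Lemma 2.1 therefore transfers the bound to polaroids, after adjusting $\varepsilon$. ∎

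## 5 Semidefinite and approximate descriptions

The proof above uses only which inequalities are tight, and so does not extend to approximations. We give a different argument in three steps. We encode a sparse constraint system in $K$, turn a small relaxation into a sum of squares with decaying Fourier coefficients, and exhibit a function with no such representation.

### 5.1 Encoding sparse constraint systems

The encoding combines the Fourier form of detecting matrices [23, 7] with Behrend's spheres [5]. These were used in related reductions in [18] and [1], respectively.

**Lemma 5.1** *Fix $k\ge1$ and $0<\varepsilon\le1/10$. For all large $m$, and all $n$ and $r$, there are integers $N=\Theta(m)$ and $q$ with*

$$N\le m\le q^\varepsilon,\qquad q^N\ge(n\sqrt m)^{(1-6\varepsilon)m},$$

*for which the following holds. Let $E_1,\dots,E_{t_0}\subseteq[N]$, where $1\le t_0\le kN$, each set has at most $k$ elements, and each element lies in at most $k$ sets. Then there are points $\bar x(\xi)\in K$, for $\xi\in[q]^N$, such that for all functions $F_j:[q]^{E_j}\to[0,1]$ some $c\ge0$ satisfies*

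$$c\,\bar x(\xi)=\frac1{t_0}\sum_jF_j(\xi|_{E_j})\quad\text{for all }\xi,\qquad \min_Kcx=\min_\xi c\,\bar x(\xi).$$

**Proof.** Let $b=\lceil k^2/\varepsilon\rceil$ and $s_0=\lceil(k+5)/\varepsilon\rceil$. Choose $\ell$ with $s_0\le m/(b2^\ell)<2s_0$, and set

$$s=\Big\lfloor\frac m{b2^\ell}\Big\rfloor-k-2,\quad N=(b-k^2)\lfloor(1-\varepsilon)2^\ell\rfloor,\quad h=\Big\lfloor\frac{(1-\varepsilon)\ell}2\Big\rfloor,\quad \nu=n\Big\lfloor\frac{2^h}k\Big\rfloor.$$

Some sphere centred at the origin contains $q\ge\nu^{s-2}/s$ points of $\{0,\dots,\nu\}^s$. We identify $[q]$ with these points. For large $m$ we have

$$q\ge(n\sqrt m)^{(1-2\varepsilon)(s-2)},\qquad N(s-2)\ge(1-4\varepsilon)m,\qquad s-2\ge4/\varepsilon,$$

which gives the stated bounds.

We use $M=b2^\ell s$ rows, arranged in $b$ blocks indexed by $\{0,1\}^\ell\times[s]$. Assign the elements of $[N]$ to blocks greedily, at most $\lfloor(1-\varepsilon)2^\ell\rfloor$ to a block, so that the elements of each $E_j$ go to different blocks. This is possible because an element conflicts with at most $k^2$ others. Within each block, give the elements $i$ distinct sets $A_i\subseteq[\ell]$ with $|A_i|\ge h$. There are enough such sets when $\ell$ is large.

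For a vector $v$ on one block and $A\subseteq[\ell]$, define

$$\hat v(A)=2^{|A|-\ell}\sum_{y\in\{0,1\}^\ell}(-1)^{\sum_{l\in A}y_l}\,v(y,\cdot)\in\mathbb R^s.$$

Choose $k$ disjoint subsets of $\{0,1\}^{A_i}$, each of size $\lfloor2^h/k\rfloor$. For $a\in[k]$ and a value $\xi_i\in[q]$, choose a vector $v_{i,a}(\xi_i)$ on the block of $i$ such that

- its entries are integers in $[-n,n]$;
- it depends on $y$ only through $y|_{A_i}$, and vanishes unless $y|_{A_i}$ lies in the $a$th subset;
- its coefficient at $A_i$ is $\xi_i$.

Such a vector exists because the coordinates of $\xi_i$ are at most $\nu$. Its coefficient at any $A\not\subseteq A_i$ is zero.

Number the sets $E_j$ containing $i$ by $a(i,j)=1,\dots,k_i$. Let $S_j$ consist of the vectors $\sum_{i\in E_j}v_{i,a(i,j)}(\xi_i)$, over all assignments to $E_j$. Such a vector determines its assignment. Let $S_{t_0+i}$ consist of the vectors $-\sum_{a\le k_i}v_{i,a}(\xi_i)$. In each sum the supports are disjoint, so all entries lie in $[-n,n]$.

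We claim that a choice of one vector from each set sums to zero if and only if all copies of each $\xi_i$ agree. The terms of an element whose copies agree cancel. If some element of a block has disagreeing copies, choose such an element $i$ with $A_i$ maximal. Taking the coefficient at $A_i$ of a zero sum gives

$$\xi_i^{(1)}+\dots+\xi_i^{(k_i)}=k_i\,\xi_i^{(0)},$$

where $\xi_i^{(0)}$ is the copy used in $S_{t_0+i}$. All these points lie on one sphere, so they are equal, a contradiction.

Since $M+t_0+N+1\le m$, Lemma 2.2(a) applies and gives the points $\bar x(\xi)$. Charge $F_j/t_0$ on the columns coming from $S_j$ for $j\le t_0$, zero on the other columns of the face, and one on all remaining columns. ∎

### 5.2 From psd factorizations to sums of squares

Let $Y=\mathbb F_2^D$ and $P=2^D$. The characters of $Y^N$ are denoted by $\chi_T$, $T\in Y^N$, and $|T|$ is the number of $i$ with $T_i\ne0$. Matrix norms are operator norms unless stated otherwise.

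**Lemma 5.2** *Let $\mathcal G$ be a finite family of $q$-tuples $(G_1,\dots,G_q)$ of psd matrices of order $k$ and norm at most one. Suppose that*

$$\lambda_0:=\frac{3P}q\ln\big(4kPq(|\mathcal G|+1)\big)\le\frac1{32}.$$

*Then there is a surjection $f:[q]\to Y$ such that, for every tuple and every $y\in Y$,*

$$\|G(y)^{1/2}-\bar G^{1/2}\|\le C\sqrt{\lambda_0}\ln q.$$

*Here $\bar G$ is the average of the tuple and $G(y)$ is its average over $f^{-1}(y)$.*

**Proof.** Add the tuple of identity matrices to $\mathcal G$, and choose $f$ uniformly at random. Put $G'=\frac Pq\sum_{f(\xi)=y}G_\xi$ and $E=G'-\bar G$. For $s\in[\lambda_0,1]$, the matrix $(\bar G+s)^{-1/2}E(\bar G+s)^{-1/2}$ is a sum of $q$ independent centred terms. Each term has norm at most $v=P/(qs)$, and the sum of their expected squares also has norm at most $v$.

By the matrix Bernstein inequality [28], the sum has norm exceeding $\theta\le1$ with probability at most $2k\exp(-3\theta^2/(8v))$. Take $\theta=\sqrt{\lambda_0/s}$, and apply a union bound over tuples, values $y$, and $s\in\{\lambda_0,2\lambda_0,4\lambda_0,\dots\}\cap[\lambda_0,1]$. We obtain an $f$ for which

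$$\pm E\preceq\sqrt{2\lambda_0/s}\,(\bar G+s)\qquad\text{for all }s\in[\lambda_0,1].$$

In particular $\|E\|\le2\sqrt{2\lambda_0}\le1/2$. For the identity tuple this says that $P|f^{-1}(y)|/q$ is within $2\sqrt{2\lambda_0}$ of one. Hence $f$ is onto, and $\|G(y)^{1/2}-G'^{1/2}\|\le C\sqrt{\lambda_0}$. Next,

$$G'^{1/2}-\bar G^{1/2}=\frac1\pi\int_0^\infty\sqrt s\,\big[(\bar G+s)^{-1}-(G'+s)^{-1}\big]\,ds.$$

The bracket has norm at most $1/s$ for $s\le\lambda_0$, at most $2\sqrt{2\lambda_0/s}\,/s$ for $\lambda_0\le s\le1$, and at most $\|E\|/s^2$ for $s\ge1$. Integrating and using $\lambda_0\ge1/q$ completes the proof. ∎

The next lemma is a lifting result of the type introduced in [22]. Its purpose is to obtain a decay of almost $1/q$ per coordinate, rather than a smaller power of $1/q$.

**Lemma 5.3** *Let $F:Y^N\to[0,1]$. Suppose there are psd matrices of order $\sigma\le q^N$ with*

$$F(f_1(\xi_1),\dots,f_N(\xi_N))=\operatorname{tr}(A_\xi B_f)$$

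*for all $\xi\in[q]^N$ and all maps $f_i:[q]\to Y$. Let $\lambda=C_DN\ln^3q/q$, where $C_D$ is a sufficiently large constant depending on $D$. If $q\geq 2$ and $\lambda\le1$, then $F=\|g\|_2^2$ for a vector-valued function $g$ whose Fourier coefficients satisfy*

$$\|\hat g(T)\|_2^2\le\sigma P^N\lambda^{|T|}.$$

**Proof.** We may assume that $\sum_\xi A_\xi$ is nonsingular. Let $\bar A$ maximize the determinant over the convex hull of the $A_\xi$. Optimality gives $\operatorname{tr}(\bar A^{-1}A_\xi)\le\sigma$. After a change of basis that makes $\bar A$ the identity, we have $\|A_\xi\|\le\sigma$ and $\operatorname{tr}B_f\le1$.

We choose $f_1,\dots,f_N$ one at a time. After $i$ steps, for each value of $(\xi_{i+1},\dots,\xi_N)$, we maintain matrices $M_T$, $T\in Y^i$, with $\sigma$ columns and a common number of rows, such that:

1. For $y\in Y^i$, the matrix $M(y)=\sum_T\chi_T(y)M_T$ has $M(y)^\top M(y)$ equal to the average of $A_\xi$ over $f_1^{-1}(y_1)\times\dots\times f_i^{-1}(y_i)$.
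2. The block row $W=[\lambda^{-|T|/2}M_T]_T$ satisfies $\|W\|^2\le\sigma P^i$.

For $i=0$ take $A_\xi^{1/2}$. For the next step, apply Lemma 5.2 to the tuples $W^\top W/(\sigma P^i)$ indexed by $\xi_{i+1}$, one tuple for each value of the later coordinates. There are at most $q^N$ tuples, of order at most $(qP)^N$. By the choice of $C_D$, we obtain $f_{i+1}$ with error at most $\sqrt\lambda$.

For $y'\in Y$, let $W(y')$ be the square root of the average of $W^\top W$ over $f_{i+1}^{-1}(y')$. Write it in blocks as $[\lambda^{-|T|/2}M_T(y')]_T$. Then $M_T(y')^\top M_{T'}(y')$ is the corresponding average of $M_T^\top M_{T'}$. The Fourier coefficients of $M_T(y')$ in $y'$ therefore satisfy property 1 for $i+1$.

The constant Fourier coefficient of $W(y')$ has norm at most $\sqrt{\sigma P^i}$. The others have norm at most $\sqrt{\lambda\sigma P^i}$, because every $W(y')$ is within this distance of one fixed matrix. The new block row thus consists of $P$ pieces, each of norm at most $\sqrt{\sigma P^i}$, which gives property 2.

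After $N$ steps let $g(y)=M(y)B_f^{1/2}$, with the Frobenius norm. Property 1 gives $\|g(y)\|_2^2=F(y)$, and $\|\hat g(T)\|_2^2\le\|M_T\|^2\operatorname{tr}B_f$. ∎

### 5.3 A function that needs almost all coordinates

We use the theorem of Grigoriev [15] and Schoenebeck [27]. For a large constant $\Delta_0$, there is $\beta>0$ such that a random system of $\Delta_0N$ three-variable equations over $\mathbb F_2$, in $N$ variables, has the following properties with probability tending to one.

- Every assignment violates at least a third of the equations.
- There is a linear functional $\tilde{\mathbb E}$ on real functions on $\mathbb F_2^N$ with $\tilde{\mathbb E}1=1$, $|\tilde{\mathbb E}\chi_S|\le1$ for all $S\subseteq[N]$, and $\tilde{\mathbb E}h^2\ge0$ whenever $\deg h\le\beta N$. It vanishes on the indicator of violating any one equation.

Delete the equations containing a variable that occurs more than $\Delta$ times. For a large constant $\Delta$, Markov's inequality shows that with probability at least $1/2$ this removes at most a twelfth of them. We fix such a system, and let $\operatorname{viol}(z)\ge1/4$ be the fraction of its equations violated by $z$.

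We next amplify the degree bound from $\beta N$ to $(1-\varepsilon)N$, using an expander as in the codes of [2]. Damping by noise, which appears in the proof, is also used in [19, 26].

**Lemma 5.4** *For all $\varepsilon\in(0,1)$ and $\alpha\ge1$ there are $D$ and $k$ such that, for all large $N$, some function $F_0:Y^N\to[1/4,1]$ has the following properties.*

*1. It is an average of at most $kN$ functions with values in $\{0,1\}$. Each depends on at most $k$ coordinates $y_i$, and each $y_i$ occurs in at most $k$ of them.*

*2. If $F_0-1/(4\alpha)=\|g\|_2^2$, then $\|\hat g(T)\|_2\ge P^{-2N}/(16\alpha)$ for some $T$ with $|T|>(1-\varepsilon)N$.*

**Proof.** Choose $\rho\in(0,1)$ with $(1-\rho^3)/2\le1/(8\alpha)$. Let $J=\lceil2/\varepsilon\rceil$ and $\gamma=\beta/(2J)$. Choose $0<\delta\le\gamma/2$ so small that $2^{H(\delta)}\rho^\gamma<1$, where $H$ is the binary entropy.

For a large constant $D$, there are permutations $\tau_1,\dots,\tau_D$ of $[N]$ such that $\bigcup_a\tau_a(S)$ misses at most $N/J^2$ elements whenever $|S|>\delta N$. Indeed, random permutations fail with probability at most $4^N(1-J^{-2})^{\delta DN}$. Define

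$$z_v(y)=\sum_{a=1}^Dy_{\tau_a(v),a}\in\mathbb F_2,\qquad F_0(y)=\operatorname{viol}(z(y)).$$

Property 1 holds with $k=\max\{3D,D\Delta\}$. We have $\chi_S(z(y))=\chi_{\partial S}(y)$ for an injective linear map $\partial$, and $|\partial S|\ge(1-J^{-2})N$ when $|S|>\delta N$.

Put $\tilde{\mathbb E}_\rho\chi_S=\rho^{|S|}\tilde{\mathbb E}\chi_S$. This functional is an average of translates of $\tilde{\mathbb E}$, so it too is nonnegative on squares of polynomials of degree at most $\beta N$. Define $\mathcal L\chi_{\partial S}=\tilde{\mathbb E}_\rho\chi_S$, and $\mathcal L\chi_T=0$ for $T$ outside the image of $\partial$. Then

$$\mathcal L\|g\|_2^2=\frac{1-\rho^3}2-\frac1{4\alpha}\le-\frac1{8\alpha}.\tag{2}$$

Let $g'$ be the part of $g$ with $|T|\le(1-\varepsilon)N$.

**Claim:** $\mathcal L\|g'\|_2^2\ge-1/(16\alpha)$ for large $N$.

Different cosets of the image of $\partial$ contribute separately. Fix a coset with representative $T_0$. Let $\mathcal S=\{S:|T_0+\partial S|\le(1-\varepsilon)N\}$ and $h_S=\hat g(T_0+\partial S)$. The contribution of this coset is $\tilde{\mathbb E}_\rho\|\sum_{S\in\mathcal S}h_S\chi_S\|_2^2$.

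For $S\in\mathcal S$, the vector $T_0+\partial S$ vanishes on at least $\varepsilon N$ coordinates. If $S$ and $S'$ are at Hamming distance greater than $\delta N$, these two sets of coordinates share at most $N/J^2$ elements. Among $J$ members of $\mathcal S$ that are pairwise this far apart, the sets would cover at least $2N-N/2>N$ coordinates. Hence fewer than $J$ balls of radius $\delta N$ cover $\mathcal S$, and $|\mathcal S|\le J2^{H(\delta)N}$.

Join two members of $\mathcal S$ if their distance is at most $\gamma N$. Members in the same ball are joined, so each component has Hamming diameter at most $2J\gamma N=\beta N$. After multiplication by a character, the part of the sum on one component has degree at most $\beta N$. Its squared norm therefore has nonnegative value under $\tilde{\mathbb E}_\rho$.

The cross terms between components contribute, in absolute value, at most

$$\rho^{\gamma N}\Big(\sum_S\|h_S\|_2\Big)^2\le J\big(2^{H(\delta)}\rho^\gamma\big)^N\sum_S\|h_S\|_2^2.$$

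Summing over cosets and using $\sum_T\|\hat g(T)\|_2^2\le1$ proves the claim.

By (2) and the claim, $\mathcal L\|g\|_2^2$ and $\mathcal L\|g'\|_2^2$ differ by at least $1/(16\alpha)$. The difference is a sum of at most $P^{2N}$ terms. Each is bounded in absolute value by $\|\hat g(T)\|_2$ for some $T$ with $|T|>(1-\varepsilon)N$. Property 2 follows. ∎

**Proof of Theorem 1.3.** Assume $\varepsilon\le1/10$. Take $D$ and $k$ from Lemma 5.4, then $N$ and $q$ from Lemma 5.1, and then $F_0$. For every choice of maps $f_i:[q]\to Y$, Lemma 5.1 gives $c^f\ge0$ with

$$c^f\bar x(\xi)=F_0(f_1(\xi_1),\dots,f_N(\xi_N)),\qquad\min_Kc^fx\ge1/4.$$

An $\alpha$-approximate relaxation of size $\sigma$ satisfies $c^fx\ge1/(4\alpha)$. By (F2), the function $F=F_0-1/(4\alpha)$ has a factorization of order $\sigma+1$ as in Lemma 5.3.

Since $N\le m\le q^\varepsilon$, we have $\lambda\le q^{-(1-2\varepsilon)}$ for large $m$. Either $\sigma+1>q^N$, or Lemmas 5.3 and 5.4 give

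$$(\sigma+1)P^N\lambda^{(1-\varepsilon)N}\ge\frac{P^{-4N}}{(16\alpha)^2}.$$

In both cases, for large $m$,

$$\sigma+1\ge q^{(1-4\varepsilon)N}\ge(n\sqrt m)^{(1-10\varepsilon)m}.$$

Adjusting $\varepsilon$ completes the proof. ∎

## 6 Conclusions

We determined the logarithm of the extension complexity of $K^m(n,r)$, and of its smallest polaroid, up to a factor $1+o(1)$ as $m+n\to\infty$. The shortest path formulation on a Euclidean ball attains it. In [10], the growth in the number of terms of subadditivity conditions was taken as evidence that the multi-row MEP is harder to describe than the master group polyhedron. Theorem 1.2 shows that this is so for every linear description, and that the cost of working over the integers is a factor of about $m^{m/2}$.

For $n=m^{o(1)}$, Theorems 1.2 and 1.3 give the same size $m^{(1/2+o(1))m}$ for linear and semidefinite formulations, whether exact or approximate within a fixed factor. For larger $n$, our semidefinite bound falls short of the upper bound by a factor of about $n^m$, and we have not closed this gap. We have also not determined whether $\operatorname{xc}(K^m(n,r))$ is within a factor $2^{O(m)}$ of $(n^2\sqrt m)^m$ for all $m$ and $n$.
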